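# The Price of Saturation in Reinforcement Learning with a Terminator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret in a Termination Markov Decision Process (TerMDP) must depend on $\kappa$, the inverse slope of its logistic termination rule. Tennenholtz et al. (2022) proved a bound of order $\sqrt{\kappa K}$ over $K$ episodes and asked whether the dependence on $\kappa$ can be reduced. We show that the minimax regret is $\min\{K,\sqrt K+\sqrt\kappa\}$, up to factors polynomial in the problem size and $\log K$. The lower bound hides a combination lock in the two flat tails of the logistic function. The matching algorithm solves only convex and dynamic programs of polynomial size. It must be told $\kappa$: otherwise, the best term that can be added to $\sqrt K$ is $\kappa$. In product form, the optimal bounds are $\kappa^{1/4}\sqrt K$ when $\kappa$ is known and $\kappa^{1/3}\sqrt K$ when it is not.

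## 1 Introduction

In a TerMDP (Tennenholtz et al., 2022), an observer adds up hidden costs along the agent's trajectory and stops the episode with a probability that is logistic in the total. When the total is far from zero, the decision is nearly deterministic and reveals little about the costs. The constant $\kappa$ measures this saturation, and it can be exponential in the horizon.

The TermCRL algorithm of that paper has regret $\tilde O(SAH^{4.25}L^{1.5}\sqrt{\kappa K})$. Its authors leave two questions open. Can the dependence on $\kappa$ be substantially reduced? Does a reward-maximizing agent need to estimate every cost? Results on logistic bandits suggest the improvement $\sqrt K+\kappa$ (Faury et al., 2020), which is still vacuous for the first $\kappa$ episodes. We show that about $\sqrt\kappa$ episodes are necessary and sufficient.

We make four contributions. **(1)** We prove that every algorithm has worst-case regret $\Omega(\min\{K,\sqrt\kappa\})$, even with two states, non-negative costs, and known rewards and transitions (Section 3). **(2)** We show that state-wise optimism, the principle behind TermCRL, cannot improve on $\sqrt{\kappa K}$ (Section 3.1). **(3)** We give a tractable algorithm with regret of order $\sqrt K+\sqrt\kappa$, whose bound is no worse than that of TermCRL in any parameter, up to logarithms (Section 4). **(4)** We find the exact trade-off between the exponents of $K$ and $\kappa$ when $\kappa$ is unknown (Section 4.2).

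## 2 Termination MDPs and Saturation

A TerMDP has $S$ states, $A$ actions and horizon $H\ge2$. At step $h$ the agent plays $a_h$ in state $s_h$ and receives a reward in $[0,1]$ with mean $r_h(s_h,a_h)$. If $h<H$, it is then terminated with probability $\rho(z_h)$, where
$$\rho(z)=\frac1{1+e^{-z}},\qquad z_h=\sum_{i\le h}c_i(s_i,a_i)-b .$$
A terminated agent earns nothing more. A surviving agent moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The agent sees terminations but never costs, and $r,P,c,b$ are unknown. Policies may depend on the history. With $V^\pi$ denoting expected total reward,
$$\mathrm{Reg}(K)=\sum_{k=1}^K \big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big).$$

**Notations.** As in the analysis of Tennenholtz et al. (2022), we absorb $-b$ into $c_1$. We view $c$ as a vector in $\mathbb R^d$, $d=SAH$, with $\|c\|_2\le L$ for a known $L\ge1$.

A *path* is any sequence of $h\in[H]$ state-action pairs, identified with its indicator vector $x\in\{0,1\}^d$. Its *logit* is $z(x)=\langle x,c\rangle$. We write $j(x)=(h,s_h,a_h)$ for its last coordinate and $x^-$ for the path without it, so $x^-=0$ when $h=1$. The saturation constant is
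$$\kappa=\max_x \frac1{\dot\rho(z(x))}=\max_x\big(2+e^{z(x)}+e^{-z(x)}\big).$$

Our bounds hold for a finer quantity. Let $B,U,J\ge0$ satisfy $-B\le z(x)\le U$ for all paths and $c_h(s,a)\le J$ for all $h\ge2$. Define
$$\Gamma=\exp\big(\min\{B/2,\;U,\;J/2\}\big).$$
The choice $B=U=\log\kappa$ is always valid and gives $\Gamma\le\sqrt\kappa$. We write $[u]_+=\max\{u,0\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The notation $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

## 3 A Lock Hidden by Saturation

An agent normally learns about a cost at the step where it is incurred. To prevent this, we let the agent enter a password while termination is very unlikely. A single large cost then makes termination almost certain, unless the password was nearly right.

**The Construction.** Fix an integer $n\ge3$ and $\xi\in\{0,1\}$. The states are $\mathsf{in}$ and $\mathsf{out}$, the actions are $[n^2]$, and $H=n+3$. The agent starts at $\mathsf{in}$. At step 1, action 1 pays $1/5$ and leads to $\mathsf{out}$, while all other actions stay at $\mathsf{in}$. The state never changes afterwards. Being at $\mathsf{in}$ at step $H$ pays 1, and all other rewards are zero.

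For a password $\theta\in[n^2]^n$, the TerMDP $\mathcal M_\theta$ has bias $b=(1+\xi)n$ and costs
$$c_1=c_H=0,\qquad c_{i+1}(s,a)=\xi-\mathbb 1\{s=\mathsf{in},\,a=\theta_i\}\quad(i\in[n]),\qquad c_{n+2}=2n.$$
The TerMDP $\mathcal M_0$ is the same with the indicator removed. If $X_i$ counts the indicators that equal 1 among the first $i$, then
$$z_1=-(1+\xi)n,\qquad z_{i+1}=-n-\xi(n-i)-X_i\in[-2n,-n],\qquad z_{n+2}=z_H=n-X_n. \tag{1}$$
All these instances admit $L=5n^2$ and $(B,U,J)=(2n,n,2n)$, for which $\Gamma=e^n$.

**Theorem 1 (Hidden Lock Lower Bound).** *For every $n\ge3$, $\xi\in\{0,1\}$, $K\ge1$ and every algorithm, at least one of the following holds:*

1. *$\mathbb E\,\mathrm{Reg}(K)\ge\min\{K,e^n\}/70$ on $\mathcal M_0$;*
2. *$\mathbb E\,\mathrm{Reg}(K)\ge K/10$ on some $\mathcal M_\theta$.*

The proof is in Appendix A. For $\xi=1$, the costs are non-negative and all instances share the same $\kappa\in[e^{2n},2e^{2n}]$. The worst-case regret is therefore at least $\min\{K,\sqrt\kappa\}/100$, although $S,A,H,L=O(\log^2\kappa)$.

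For $\xi=0$, the instance $\mathcal M_0$ has $\kappa\le2e^n$, while $\mathcal M_\theta$ has $\kappa\le2e^{2n}$. This variant gives the cost of not knowing $\kappa$.

### 3.1 The Limit of Local Optimism

Suppose $r$ and $P$ are known. Call an algorithm *locally optimistic* on a TerMDP if two conditions hold. In each episode it plays an optimal policy for some cost vector $\bar c^k$. With probability at least $9/10$, we have $\bar c^k\le c$ entrywise for all $k\le K$. TermCRL has this form once its reward and transition bonuses are dropped.

**Proposition 2 (Lower Bound for Local Optimism).** *For all $n,K\ge1$ there are two TerMDPs with $S=A=2$, $H=3$, $\kappa=\Theta(e^n)$ and logits in $[-n-1,0]$ with the following property. Any algorithm that is locally optimistic on both has expected regret at least $\min\{K,\sqrt{e^nK}\}/70$ on the first.*

Sharper state-wise confidence intervals therefore cannot match Theorem 1.

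## 4 An Optimistic Approach to Overcoming Saturation

An agent may be terminated repeatedly at logits so large that estimating them takes $\kappa$ samples. This raises the question: **can it rule out such a step after only $\sqrt\kappa$ tries?**

**Looking Back One Step.** Suppose a step of cost $m$ moves the logit from $u$ to $u+m$. Since $\max\{u,-u-m\}\ge-m/2$,
$$\rho(u)+\rho(-u-m)\ \ge\ \rho(-m/2)\qquad\text{for all }u,m\in\mathbb R. \tag{2}$$
The left side is the probability of termination just before the step plus the probability of survival just after it. If neither occurs in $i$ tries, the agent can infer $m\gtrsim2\log i$ without knowing $u$. Because $u\ge-B$, the step is then known to be fatal on every path once $i\gg e^{B/2}$. Our algorithm combines this one-sided bound on a single cost with two-sided bounds on whole paths.

### 4.1 Termination Look-Back Optimism

Fix $\delta\in(0,1)$ and set
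$$\iota=\log\frac{20dHKL}{\delta},\quad \beta=5d\iota,\quad \lambda=4\beta H,\quad \alpha=22L\sqrt{\beta H},\quad \eta=\frac{L}{\sqrt{H^3K}},\quad N=\lceil2\iota\rceil .$$

A *trial* $t$ is a step $h<H$ reached in some episode. It has a path $x_t$ and a termination indicator $y_t$. Let $\mathcal T_k$ be the set of trials before episode $k$, with log-likelihood
$$\mathcal L_k(c')=\sum_{t\in\mathcal T_k}\Big[y_t\log\rho(\langle x_t,c'\rangle)+(1-y_t)\log\rho(-\langle x_t,c'\rangle)\Big].$$

The algorithm maintains nested convex sets $\mathcal C_k$ and estimates $\hat c_k\in\mathcal C_k$. In episode $k$, put $\hat z(x)=\langle x,\hat c_k\rangle$ and
$$\Lambda_k=\lambda I+\sum_{t\in\mathcal T_k}\dot\rho(\langle x_t,\hat c_k\rangle)\,x_tx_t^\top,\qquad m_k(j)=\min_{c'\in\mathcal C_k}c'_j .$$
For $g\in\mathbb R^d$ and a path $x$ with $j=j(x)$, define the lower estimate
$$\ell^g(x)=\max\Big\{\hat z(x)-|\langle x,g\rangle|,\ \ m_k(j)+\hat z(x^-)-|\langle x^-,g\rangle|,\ \ m_k(j)-B\Big\}. \tag{3}$$
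The quantity $|\langle x,g\rangle|$ will be a random substitute for a confidence width. A planner can track it with one running sum.

Let $\hat r$ and $\hat P$ be the empirical rewards and transitions, with arbitrary valid values where there are no samples. Put $\epsilon(0)=1$ and $\epsilon(i)=\min\{1,\sqrt{S\iota/i}\}$. Let $\epsilon^r(j)$ be $\epsilon$ of the number of earlier visits to $j$, and let $\epsilon^p(j)$ be $\epsilon$ of the number of earlier *survivals* at $j$.

The planning model has transitions $\hat P$, termination probabilities $\rho(\hat z(x))$, and rewards
$$\bar r^g(x)=\hat r(j)+\epsilon^r(j)+\mathbb 1\{h<H\}\,H\Big(\rho(-\hat z(x))\,\epsilon^p(j)+3\big[\rho(\hat z(x))-\rho(\ell^g(x))\big]_+\Big). \tag{4}$$
We denote its values by $\bar V^{g,\pi}$. They lie in $[0,6H^2]$.

> **Algorithm 1: TermLBO (Termination Look-Back Optimism)**
>
> **Require:** $K,\delta,L,B$. **Initialize:** $\mathcal C_1=\{c':\|c'\|_2\le L\}$ and $\hat c_1=0$.
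>
> **For** $k=1,\dots,K$:
> 1. Draw $N$ independent vectors $g\sim\mathcal N(0,16\alpha^2\Lambda_k^{-1})$.
> 2. Find a draw $g^k$ and a policy $\pi^k$ maximizing $\bar V^{g,\pi}(s_1^k)$ to within $1/K$.
> 3. Play $\pi^k$ and update the counts, $\hat r$ and $\hat P$.
> 4. Set $\mathcal C_{k+1}=\{c'\in\mathcal C_k:\mathcal L_{k+1}(c')\ge\max_{\mathcal C_k}\mathcal L_{k+1}-\beta\}$.
> 5. Set $G_k=\sum_{t\in\mathcal T_{k+1}\setminus\mathcal T_k}(\rho(\langle x_t,\hat c_k\rangle)-y_t)x_t$.
> 6. Let $\hat c_{k+1}$ be the Euclidean projection of $\hat c_k-\eta G_k$ onto $\mathcal C_{k+1}$.

Each episode requires $d+2$ convex programs, which we treat as solved exactly, and $N$ dynamic programs of polynomial size (Appendix B).

**Theorem 3 (Regret of TermLBO).** *Suppose all logits are at least $-B$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\Big(SAH^4L\,\iota^{3/2}\sqrt K+S^2A^2H^6L^2\iota^3\,\Gamma\Big).$$
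*The algorithm does not need to know $U$ or $J$.*

The proof is in Appendices C–E. Take $B=\log\kappa$. Since also $\mathrm{Reg}(K)\le HK$, we may replace the second term by its geometric mean with $HK$. This gives $\tilde O(SAH^4L\,\kappa^{1/4}\sqrt K)$, which improves on TermCRL in $\kappa$, $H$ and $L$ together.

### 4.2 Optimal Exponents

A Bernoulli bandit placed at step 1 forces regret $\Omega(\sqrt K)$ (Auer et al., 2002). Theorem 1 with $n=\lfloor\log\Gamma\rfloor$ forces regret $\min\{K,\Gamma\}/200$ whenever $\Gamma\ge e^3$. Hence, for every triple $(B,U,J)$, the rate $\min\{K,\sqrt K+\Gamma\}$ is optimal up to factors polynomial in $S,A,H,L$ and $\log K$.

Call a rate $f(\kappa,K)$ *attainable* if some algorithm and some constant $C$ satisfy
$$\mathbb E\,\mathrm{Reg}(K)\le C\,(SAHL\log 2K)^C f(\kappa,K)$$
for all TerMDPs and all $K$. The algorithm is always given $S,A,H,L$ and $K$.

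**Theorem 4 (Optimal Dependence on $\kappa$).** *Let $p\in[1/2,1)$ and $q,a>0$. The following conditions are necessary and sufficient for attainability.*

| Rate | $\kappa$ is given | $\kappa$ is not given |
|---|---|---|
| $K^p+\kappa^q$ | $q\ge1/2$ | $pq\ge1/2$ |
| $\kappa^a\sqrt K$ | $a\ge1/4$ | $a\ge1/3$ |

*Each attainable rate in the table is attained by TermLBO with a suitable $B$.*

## 5 Related Work

**Termination and Dynamic Contexts.** The model and the technique of planning over discretized accumulated costs are due to Tennenholtz et al. (2022). Tennenholtz et al. (2023) extend the model to history-dependent contexts, and their bounds also scale as $\sqrt{\kappa K}$. We know of no earlier regret lower bound in $\kappa$ for TerMDPs.

**Logistic Bandits.** Faury et al. (2020) and Abeille et al. (2021) use curvature-weighted design matrices to move $\kappa$ into an additive term, which is linear in $\kappa$ in the worst case. We borrow that weighting. Dong et al. (2019) and Jun et al. (2021) prove lower bounds by hiding one good arm among exponentially many saturated ones. Theorem 1 builds on this idea, but must also conceal the password from the feedback at every prefix. That requirement, expressed by (2), produces the square root.

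**Aggregate Feedback in RL.** Chatterji et al. (2021) study logistic feedback given once per episode. Du et al. (2025) show that an exponential factor must multiply $\sqrt K$ when the agent maximizes the hidden sum itself. In a TerMDP the sum matters only through survival, which allows an additive bound.

**The Cost of Adaptation.** Trade-offs of the kind in Theorem 4, and their proof through an easy instance with hard neighbors, appear in Lattimore (2015) and Hadiji (2019). Zamir et al. (2026) show that prior knowledge changes the lower-order regret terms in average-reward MDPs.

**Algorithmic Tools.** We use likelihood confidence sets analyzed in Hellinger distance (Zhang, 2006; Liu et al., 2022) and the elliptical potential argument (Abbasi-Yadkori et al., 2011). Efroni et al. (2021) use Gaussian draws to make trajectory-level optimism tractable, and Agrawal and Jia (2017) take the best of several samples. The analysis of our gradient step follows Zinkevich (2003) and Kakade et al. (2011).

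## 6 Discussion

**What Saturation Costs.** The price of saturation is the additive term $\Gamma$. It is large only if termination can be very unlikely, can be very likely, and can change sharply in one step. For non-negative costs and a known bias $b\ge0$, it is at most $e^{b/2}$, however large $\kappa$ is.

**Estimation Is Not Necessary.** For $K\le e^n$, the two instances of Proposition 2 have costs that differ by 1, yet no algorithm can reliably tell them apart. Both admit $U=0$, so TermLBO has regret $\tilde O(n\sqrt K)$ on each. An agent can thus act almost optimally long before it can estimate the costs that it incurs.

**Limitations.** We do not claim that the powers of $S,A,H,L$ in Theorem 3 are tight. Our algorithm is given $K$. We also do not treat terminators that forget old costs.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
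- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- S. Agrawal, R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- N. Chatterji, A. Pacchiano, P. Bartlett, M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- Y. Du, A. Winnicki, G. Dalal, S. Mannor, R. Srikant. Reinforcement learning with segment feedback. ICML, 2025.
- Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
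- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- G. Tennenholtz, N. Merlis, L. Shani, S. Mannor, U. Shalit, G. Chechik, A. Hallak, G. Dalal. Reinforcement learning with a terminator. NeurIPS, 2022. arXiv:2205.15376.
- G. Tennenholtz, N. Merlis, L. Shani, M. Mladenov, C. Boutilier. Reinforcement learning with history-dependent dynamic contexts. ICML, 2023.
- G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
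- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist., 2006.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

---

# Appendix

## Organization of the Appendix

Appendix A proves Theorem 1 and Proposition 2, and derives Theorem 4 from Theorems 1 and 3. Appendix B describes the planner. Appendix C defines the good event and establishes optimism, and Appendix D proves Theorem 3. Both use the cost bounds of Appendix E, where Lemma 6 is the main step. Appendix F collects elementary facts.

## A Lower Bounds and Optimal Exponents

### A.1 Proof of Theorem 1

Call an episode an *attempt* if its first action is not 1.

**Gaps.** In $\mathcal M_0$, an attempt has value at most $\rho(-n)\le e^{-3}$. Its regret is therefore at least $1/5-e^{-3}\ge1/7$.

In $\mathcal M_\theta$, by (1), entering the password has value at least $(1-(n+1)e^{-n})/2\ge2/5$. An episode that is not an attempt therefore has regret at least $1/5$.

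**Coupling.** Draw $\theta$ uniformly. Run the algorithm on $\mathcal M_0$ and on $\mathcal M_\theta$ with the same random seed and the same independent uniform variables $\omega_{k,h}\in[0,1]$. Terminate at step $h$ of episode $k$ when $\omega_{k,h}\le\rho(z_h)$.

Rewards and transitions are deterministic. In the $\mathcal M_0$ run, the actions that the agent would take in episode $k$ if never terminated thus form a sequence $a^k$ fixed by the seed and the earlier episodes. This sequence is independent of $\theta$ and $(\omega_{k,h})_h$.

The two runs can first differ only when $a^k$ is an attempt and some $\omega_{k,h}$ falls between the two termination probabilities along $a^k$. Given such an $a^k$, we have $X_i\sim\mathrm{Bin}(i,n^{-2})$. By (1), this happens with conditional probability at most
$$\sum_{i=1}^n e^{-n}\Pr(X_i\ge1)+\mathbb E\,\rho(X_n-n)\le e^{-n}+e^{-n}\Big(1+\frac{e-1}{n^2}\Big)^n\le3e^{-n}.$$
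Let $N_0$ be the number of attempts in the $\mathcal M_0$ run. The runs then differ with probability at most $3e^{-n}\mathbb EN_0$.

**Conclusion.** If the first alternative of the theorem fails, then $\mathbb EN_0\le\min\{K,e^n\}/10$. The expected regret on $\mathcal M_\theta$, averaged over $\theta$, is then at least
$$\tfrac15\big(K-\mathbb EN_0-3Ke^{-n}\mathbb EN_0\big)\ge\tfrac K5(1-0.1-0.3)\ge\tfrac K{10}.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Let $\Delta=\min\{1,\sqrt{e^n/K}\}$. Use the states, transitions and final reward of Section 3, with two actions and $H=3$. Let action 1 at step 1 pay $r_0=\rho(n)(1/2+\Delta/10)$.

The costs depend only on the step. With the bias absorbed, they are $c=(-n,n,0)$ in the first instance and $c'=(-n-\Delta,n+\Delta,0)$ in the second.

Only the termination at step 1 has different laws in the two instances. Its KL divergence is at most $\frac{\Delta^2}{2}\sup_{z\le-n}\dot\rho(z)\le e^{-n}\Delta^2/2$. By the chain rule and Pinsker's inequality, the two interactions are within total variation distance $1/2$.

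So in the first instance, with probability at least $1-0.1-(0.1+0.5)=0.3$, both $\bar c^k\le c$ and $\bar c^k\le c'$ hold for all $k$. On this event the first two optimistic logits are at most $-n-\Delta$ and $-\Delta$. An attempt then has optimistic value at least
$$\rho(n)\rho(\Delta)\ge\rho(n)(1/2+\Delta/5)>r_0,$$
so the agent always attempts.

The true value of an attempt is $\rho(n)/2\le r_0-\Delta/20$. The expected regret is at least $0.3K\Delta/20\ge K\Delta/70$. $\blacksquare$

### A.3 Proof of Theorem 4

**Sufficiency.** Use Theorem 3 with $\delta=1/(HK)$. The algorithm is well defined for any input $B$, and its regret never exceeds $HK$.

If $\kappa$ is given, take $B=\log\kappa$. This attains $\min\{K,\sqrt K+\sqrt\kappa\}$, which is at most $K^p+\sqrt\kappa$ and at most $2\kappa^{1/4}\sqrt K$.

If $\kappa$ is not given, take $B=2p\log K$ for the first row. When $\kappa\le K^{2p}$, this $B$ is valid and $\Gamma\le K^p$. Otherwise $K\le\kappa^{1/(2p)}\le\kappa^q$.

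For the second row take $B=\frac32\log K$. When $\kappa\le K^{3/2}$, this $B$ is valid, and $U=\log\kappa$ gives $\Gamma\le\min\{K^{3/4},\kappa\}\le\kappa^{1/3}\sqrt K$. Otherwise $K\le\kappa^{1/3}\sqrt K$.

**Necessity.** Apply Theorem 1 with $K=\lceil e^{\nu n}\rceil$ for a fixed $\nu\ge1$, and let $n\to\infty$. The prefactor in the definition of attainability is polynomial in $n$. It suffices to show that a violated condition would give regret $o(e^n)$ on $\mathcal M_0$ and $o(K)$ on every $\mathcal M_\theta$.

If $\kappa$ is given, take $\xi=1$ and $\nu=1$. The algorithm receives the same $\kappa\le2e^{2n}$ on all instances. Either $q<1/2$ or $a<1/4$ would give regret $o(e^n)$ on all of them.

If $\kappa$ is not given, take $\xi=0$.

- If $pq<1/2$, choose $\max\{1,2q\}<\nu<1/p$. The rate is $O(e^{p\nu n}+e^{qn})$ on $\mathcal M_0$, where $p\nu<1$ and $q<1$. It is $O(e^{p\nu n}+e^{2qn})$ on $\mathcal M_\theta$, where $p\nu<\nu$ and $2q<\nu$.
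- If $a<1/3$, choose $\max\{1,4a\}<\nu<2-2a$. The rate is $O(e^{(a+\nu/2)n})$ on $\mathcal M_0$, where $a+\nu/2<1$. It is $O(e^{(2a+\nu/2)n})$ on $\mathcal M_\theta$, where $2a+\nu/2<\nu$.

Each case contradicts Theorem 1. $\blacksquare$

## B Approximate Planning

The planning model depends on a path only through $j(x)$ and the running sums $\langle x^-,\hat c_k\rangle$ and $\langle x^-,g\rangle$. Round the entries of $\hat c_k$ and $g$ to multiples of $\Delta=1/(8H^4K)$.

Each sum changes by at most $H\Delta$, and $\ell^g$ changes by at most $2H\Delta$. Since $\rho$ is $\frac14$-Lipschitz, termination probabilities change by at most $H\Delta/4$ and rewards by at most $\frac52H^2\Delta$. By Lemma 9, the value of every policy changes by at most $4H^4\Delta=1/(2K)$. Solving the rounded models exactly therefore implements line 2 of Algorithm 1.

Each rounded model is an MDP whose state is augmented with the two sums. On the event (G3) below, their magnitudes are $O(LH\sqrt\iota)$, because $\Lambda_k\succeq\lambda I$ and $\alpha=11L\sqrt\lambda$. Backward induction thus takes time polynomial in $S,A,H,L,K$ and $\iota$.

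## C Failure Events and Optimism

Define the squared Hellinger distance
$$D(z,z')=\big(\sqrt{\rho(z)}-\sqrt{\rho(z')}\big)^2+\big(\sqrt{\rho(-z)}-\sqrt{\rho(-z')}\big)^2,$$
and put
$$w_k(x)=\alpha\|x\|_{\Lambda_k^{-1}},\qquad\gamma=\sqrt{8H\iota},\qquad W_k(x)=4\gamma\, w_k(x),\qquad M=64\alpha^2\gamma^2d\iota=\Theta(d^2H^2L^2\iota^3).$$

For a trial $t$ in episode $k$, we use the following abbreviations:

- $z_t=z(x_t)$, $z_t^-=z(x_t^-)$ and $\hat z_t=\langle x_t,\hat c_k\rangle$;
- $W_t=W_k(x_t)$ and $W_t^-=W_k(x_t^-)$;
- $\ell_t=\ell^{g^k}(x_t)$ and $m_t=m_k(j(x_t))$.

The *prediction error* and the *optimism error* of the trial are
$$u_t=|\rho(\hat z_t)-\rho(z_t)|,\qquad v_t=[\rho(z_t)-\rho(\ell_t)]_+.$$
Let $Y_k\in[0,4H]$ be the sum of $\epsilon^r$ over the steps of episode $k$, plus the sum of $(1-y_t)\epsilon^p+u_t+v_t$ over its trials. Let $\mathcal F_k$ contain everything up to and including the choice of $\pi^k$. Unrestricted sums over $t$ run over all trials of the $K$ episodes.

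The *good event* $\mathcal G$ is the intersection of the following events.

**(G1)** In every episode and at every coordinate, $|\hat r-r|\le\epsilon^r$ and $\frac12\|\hat P-P\|_1\le\epsilon^p$.

**(G2)** For all $k\le K+1$ and all $c'\in\mathcal C_1$,
$$\mathcal L_k(c')-\mathcal L_k(c)+\sum_{t\in\mathcal T_k}D(z_t,\langle x_t,c'\rangle)\le\beta .$$

**(G3)** For every $k$, every draw $g$ of episode $k$ and every path $x$, $|\langle x,g\rangle|\le W_k(x)$.

**(G4)** The following four inequalities hold:
$$\sum_k\mathbb E[Y_k\mid\mathcal F_k]\le2\sum_kY_k+8H\iota, \tag{5}$$
$$\sum_t\rho(z_t)\le2K+2\iota, \tag{6}$$
$$\sum_{t:\,W_t>1,\,z_t>0}(1-y_t)\le2\sum_{t:\,W_t>1,\,z_t>0}\rho(-z_t)+\iota, \tag{7}$$
$$\sum_t(y_t-\rho(z_t))(\hat z_t-z_t)\le2LH\sqrt{2K\iota}. \tag{8}$$

**Lemma 1 (Good Event).** *$\Pr(\mathcal G)\ge1-\delta/2$.*

*Proof.* For (G1), fix a coordinate and a sample size. By Hoeffding's inequality, with a union bound over sets of states for the transitions, each of the two bounds fails with probability at most $2^Se^{-2S\iota}\le e^{-\iota}$. The total failure probability is at most $2dKe^{-\iota}\le\delta/10$.

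For (G2), fix $c'$. The square root of the likelihood ratio of trial $t$ has conditional mean $1-D/2\le e^{-D/2}$, where $D=D(z_t,\langle x_t,c'\rangle)$. So the exponential of half the left side of (G2) is a non-negative supermartingale. By Ville's inequality, the left side ever exceeds $4d\iota$ with probability at most $e^{-2d\iota}$.

Take a union bound over a $1/(KH^{3/2})$-net of $\mathcal C_1$ of size at most $(3LKH^{3/2})^d\le e^{d\iota}$. Passing to the nearest net point changes each logit by at most $1/(KH)$. Each log-likelihood term and each $D$ is 1-Lipschitz in the logit, so the left side changes by at most $2\le d\iota$. Thus (G2) fails with probability at most $e^{-\iota}$.

For (G3), $\langle x,g\rangle$ is conditionally Gaussian with standard deviation $4w_k(x)$, and there are at most $d^H\le e^{H\iota}$ paths. The failure probability is at most $2KNe^{H\iota-\gamma^2/2}\le e^{-\iota}$.

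Inequalities (5)–(7) follow from Lemma 8, using $\sum_ty_t\le K$ for (6). Inequality (8) is Azuma's inequality for at most $KH$ increments, each bounded by $2L\sqrt H$. Each of the four fails with probability at most $e^{-\iota}$.

Finally, $\delta/10+6e^{-\iota}\le\delta/2$. $\blacksquare$

**Lemma 2 (Optimism).** *With probability at least $1-\delta$, the event $\mathcal G$ holds and every episode $k$ has a draw $g$ with $\bar V^{g,\pi^*}(s_1^k)\ge V^*(s_1^k)$.*

*Proof.* Condition on everything before the draws of episode $k$, including $s_1^k$. Suppose that (G1) holds in this episode, that $c\in\mathcal C_k$, and that $|\hat z-z|\le w_k$ on all paths. These conditions are determined by the past, and $\mathcal G$ implies them by Lemmas 3 and 4.

A standard Gaussian has absolute value below $1/4$ with probability less than $1/5$. So for a fixed path $x$, with probability at least $3/5$, both $|\langle x,g\rangle|\ge w_k(x)$ and $|\langle x^-,g\rangle|\ge w_k(x^-)$. In that case all three entries of (3) are at most $z(x)$, because $m_k(j)\le c_j$ and $z(x^-)\ge-B$. Hence $\Pr(\ell^g(x)\le z(x))\ge3/5$.

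Let $\hat{\mathbb E}$ denote expectation under $\pi^*$ in the planning dynamics, which do not depend on $g$. Summing over the steps $h<H$ that are reached, define
$$\Phi=\hat{\mathbb E}\sum_h[\rho(\hat z)-\rho(z)]_+,\qquad\Phi(g)=\hat{\mathbb E}\sum_h[\rho(\hat z)-\rho(z)]_+\mathbb 1\{\ell^g\le z\}.$$
Then $\Phi-\Phi(g)$ is non-negative with mean at most $2\Phi/5$. By Markov's inequality, $3\Phi(g)\ge\Phi$ with probability at least $2/5$.

For any function $V$ with values in $[0,H]$,
$$\begin{aligned}\rho(-z)PV-\rho(-\hat z)\hat PV&=(\rho(\hat z)-\rho(z))PV+\rho(-\hat z)(P-\hat P)V\\&\le H[\rho(\hat z)-\rho(z)]_++H\rho(-\hat z)\epsilon^p .\end{aligned}$$
Lemma 9 and (4) now give $V^*-\bar V^{g,\pi^*}\le H(\Phi-3\Phi(g))$.

All $N$ draws therefore fail with probability at most $(3/5)^N\le e^{-\iota}$. A union bound over $k$ costs $Ke^{-\iota}\le\delta/2$, and Lemma 1 finishes the proof. $\blacksquare$

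## D Regret Analysis

*Proof of Theorem 3.* Work on the event of Lemma 2. The regret of episode $k$ is at most $\bar V^{g^k,\pi^k}(s_1^k)-V^{\pi^k}(s_1^k)+1/K$.

We apply Lemma 9 along the true dynamics. At step $H$ we have $\bar r-r\le2\epsilon^r$. At a trial $t$,
$$\bar r-r\le2\epsilon^r+H\big(\rho(-z_t)\epsilon^p+u_t\big)+3H(u_t+v_t).$$
Since planning values lie in $[0,6H^2]$,
$$\begin{aligned}\rho(-\hat z_t)\hat P\bar V-\rho(-z_t)P\bar V&=(\rho(z_t)-\rho(\hat z_t))\hat P\bar V+\rho(-z_t)(\hat P-P)\bar V\\&\le6H^2\big(u_t+\rho(-z_t)\epsilon^p\big).\end{aligned}$$
The conditional mean of $1-y_t$ is $\rho(-z_t)$. Together with (5), this gives
$$\mathrm{Reg}(K)\le1+10H^2\sum_k\mathbb E[Y_k\mid\mathcal F_k]\le1+80H^3\iota+20H^2\sum_kY_k .$$
The sum $\sum_kY_k$ has three parts.

**Term (a): Rewards and Transitions.** We have $\sum_{i<i_0}\epsilon(i)\le3\sqrt{S\iota\, i_0}$. Each coordinate is visited at most once per episode, and there are at most $KH$ visits in total. By Cauchy–Schwarz, the terms $\epsilon^r$ sum to at most $3\sqrt{S\iota dKH}=O(\sqrt{MK})$. The same bound holds for the terms $(1-y_t)\epsilon^p$, since each nonzero one increments a survival count.

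**Term (b): Prediction Error.** By Lemma 5, $\sum_tu_t=O(\sqrt{MK}+M)$.

**Term (c): Optimism Error.** By Lemma 6, $\sum_tv_t=O(\sqrt{MK}+M\Gamma)$.

Hence $\mathrm{Reg}(K)=O\big(H^2(\sqrt{MK}+M\Gamma)\big)$. Substituting $M=\Theta(S^2A^2H^4L^2\iota^3)$ proves the theorem. $\blacksquare$

## E Cost Concentration

All statements in this section are deterministic consequences of $\mathcal G$.

### E.1 Global Bounds

**Lemma 3 (Confidence Sets).** *For every $k$, we have $c\in\mathcal C_k$, and every $c'\in\mathcal C_k$ satisfies*
$$\sum_{t\in\mathcal T_k}D(z_t,\langle x_t,c'\rangle)\le2\beta.$$

*Proof.* By (G2), no point of $\mathcal C_1$ has log-likelihood above $\mathcal L_k(c)+\beta$. So $c$ is never removed. Any $c'\in\mathcal C_k$ then has $\mathcal L_k(c')\ge\mathcal L_k(c)-\beta$, and (G2) gives the bound. $\blacksquare$

**Lemma 4 (Widths).** *For all $c'\in\mathcal C_k$ and all paths $x$, we have $|\langle x,c'-\hat c_k\rangle|\le w_k(x)$. Moreover,*
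$$\sum_t\dot\rho(z_t)W_t^2\le M,\qquad\sum_t\dot\rho(z_t)W_t=O(\sqrt{MK}+M). \tag{9}$$

*Proof.* By Lemma 3 and the triangle inequality for $\sqrt D$,
$$\sum_{t\in\mathcal T_k}D(\langle x_t,\hat c_k\rangle,\langle x_t,c'\rangle)\le8\beta.$$
Each difference of logits is at most $2L\sqrt H$, so Lemma 7(d) gives
$$\|c'-\hat c_k\|_{\Lambda_k}^2\le4\lambda L^2+4L^2H\cdot14\cdot8\beta=464\beta HL^2\le\alpha^2 .$$
The first claim follows by Cauchy–Schwarz.

Let $\Lambda_k^*=\lambda I+\sum_{t\in\mathcal T_k}\dot\rho(z_t)x_tx_t^\top$. Lemma 7(b), Lemma 3 and $x_tx_t^\top\preceq HI$ give
$$\Lambda_k^*\preceq\lambda I+2(\Lambda_k-\lambda I)+4\beta HI=2\Lambda_k .$$

Let $\psi_k$ be the sum of $\dot\rho(z_t)\|x_t\|^2_{(\Lambda_k^*)^{-1}}$ over the trials of episode $k$. Then $\psi_k\le H^2/\lambda\le1$. Since $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$, we have $\det\Lambda^*_{k+1}\ge(1+\psi_k)\det\Lambda_k^*$. Also $\Lambda^*_{K+1}\preceq\lambda(1+K)I$. Therefore
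$$\sum_k\psi_k\le2\sum_k\log(1+\psi_k)\le2d\log(1+K)\le2d\iota .$$
It follows that $\sum_t\dot\rho(z_t)W_t^2\le32\alpha^2\gamma^2\sum_k\psi_k\le M$.

The last bound follows from Cauchy–Schwarz, $\dot\rho\le\rho$, (6) and $\iota\le M$. $\blacksquare$

**Lemma 5 (Prediction Error).** *$\sum_tu_t=O(\sqrt{MK}+M)$.*

*Proof.* Projection onto $\mathcal C_{k+1}$ does not increase the distance to $c$, and $\|G_k\|_2^2\le H^3$. Hence
$$\|\hat c_{k+1}-c\|_2^2\le\|\hat c_k-c\|_2^2-2\eta\langle G_k,\hat c_k-c\rangle+\eta^2H^3 .$$
Summing over $k$ gives $\sum_t(\rho(\hat z_t)-y_t)(\hat z_t-z_t)\le L\sqrt{H^3K}$. Adding (8) yields
$$\sum_tu_t\,|\hat z_t-z_t|\le L\sqrt{H^3K}+2LH\sqrt{2K\iota}=O(\sqrt{MK}).$$
This bounds the contribution of the trials with $|\hat z_t-z_t|\ge1$. On the other trials, Lemmas 4 and 7(c) give $u_t\le e\,\dot\rho(z_t)W_t$, and (9) applies. $\blacksquare$

### E.2 From Global to One-Sided Local Bounds

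**Lemma 6 (Optimism Error).** *$\sum_tv_t=O(\sqrt{MK}+M\Gamma)$.*

*Proof.* By (3), (G3) and Lemma 4,
$$\ell_t\ge\max\{z_t-2W_t,\ \ m_t+z_t^--2W_t^-,\ \ m_t-B\}. \tag{10}$$
Let $p_t=\rho(-|z_t|)$ be the probability of the less likely outcome of trial $t$. Since $p_t\le2\dot\rho(z_t)$, inequality (9) gives
$$\sum_{t:\,W_t>1}p_t\le2M. \tag{11}$$
We divide the trials into four cases.

**Case 1: $z_t\le0$ or $W_t\le1$.** On the interval $[z_t-2W_t,z_t]$ we have $\dot\rho\le e^2\dot\rho(z_t)$. This follows from monotonicity if $z_t\le0$, and from Lemma 7(c) if $W_t\le1$. By (10), $v_t\le2e^2\dot\rho(z_t)W_t$. By (9), these trials contribute $O(\sqrt{MK}+M)$.

In the remaining cases $z_t>0$ and $W_t>1$. Thus $p_t=\rho(-z_t)$, and we use the bound $v_t\le\rho(-\ell_t)\le1$.

**Case 2: $W_t^-\le1$.** Group these trials by the pair $(j,i)=(j(x_t),\lfloor m_t\rfloor)$. There are at most $d(2L+2)$ groups, and the trials of a group lie in distinct episodes.

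Fix a group. Let $k$ be the episode of its last trial, and let $\tilde c\in\mathcal C_k$ attain $m_k(j)$. Then $\tilde c_j<i+1$.

Consider any earlier trial $t$ of the group. Because the confidence sets are nested, both $c$ and $\tilde c$ lie in the set of that trial's episode. Lemma 4 gives $|\langle x_t^-,\tilde c-c\rangle|\le W_t^-\le1$. With (10),
$$\langle x_t,\tilde c\rangle\le z_t^-+i+2\le\ell_t+4 .$$
By Lemma 7(c) and (b),
$$v_t\le e^4\rho(-\langle x_t,\tilde c\rangle)\le2e^4\big(p_t+D(z_t,\langle x_t,\tilde c\rangle)\big).$$
By Lemma 3, the group contributes at most $1+4e^4\beta+2e^4\sum p_t$, where the sum is over the group. Summing over groups with (11) gives $O(dL\beta+M)=O(M)$.

**Case 3: $W_t^->1$ and $z_t^->0$.** Here $x_t^-\ne0$, so $t$ has a predecessor $t'$ in the same episode. It satisfies $W_{t'}>1$, $z_{t'}>0$ and $y_{t'}=0$. By (7) and (11), there are at most $4M+\iota=O(M)$ such trials.

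**Case 4: $W_t^->1$ and $z_t^-\le0$.** Call these trials *jumps*. For a jump $t$ with predecessor $t'$, put
$$q_t=p_{t'}+p_t=\rho(z_t^-)+\rho(-z_t).$$
Jumps have positive logits and their predecessors do not, so all these trials are distinct. All of them have width greater than 1. By (11),
$$\sum_{\text{jumps}}q_t\le2M. \tag{12}$$

We bound the contribution of the jumps in two ways.

First, $q_t\ge\rho(-U)$, and (2) gives $q_t\ge\rho(-J/2)$. Since $\rho(-u)\ge e^{-u}/2$ for $u\ge0$, inequality (12) shows that there are at most $4Me^{\min\{U,J/2\}}$ jumps.

Second, fix a coordinate $j$. Let $Q_j$ be the sum of $q_t$ over the jumps with $j(x_t)=j$, and put $E_j=2Q_j+4\beta$. Consider such a jump $t$, in episode $k$, that is preceded by exactly $i$ jumps at $j$. Let $\tilde c\in\mathcal C_k$ attain $\tilde c_j=m_t$.

The $i$ earlier jumps and their predecessors are distinct members of $\mathcal T_k$. Apply (2) to the logits of $\tilde c$, and then Lemmas 7(b) and 3:
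$$i\,\rho(-m_t/2)\le\sum_{\text{earlier jumps }\tau\text{ at }j}\Big[\rho(\langle x_\tau^-,\tilde c\rangle)+\rho(-\langle x_\tau,\tilde c\rangle)\Big]\le2Q_j+4\beta=E_j .$$
If $i\ge2E_j$, this forces $m_t\ge0$, and hence $e^{-m_t/2}\le2\rho(-m_t/2)\le2E_j/i$. The third entry of (10) then gives
$$v_t\le e^{B-m_t}\le(R_j/i)^2,\qquad\text{where }R_j=2E_je^{B/2}.$$
Since $R_j\ge2E_j$, the bound $v_t\le\min\{1,(R_j/i)^2\}$ holds for every $i\ge1$. The jumps at $j$ therefore contribute at most
$$1+\int_0^\infty\min\{1,R_j^2/u^2\}\,du=1+2R_j .$$
Summing over $j$ with (12) gives $d+16e^{B/2}(M+d\beta)=O(Me^{B/2})$.

The smaller of the two bounds is $O(M\Gamma)$. Adding the four cases proves the lemma. $\blacksquare$

## F Useful Lemmas

**Lemma 7 (Logistic Inequalities).** *For all real $z,z'$:*

- *(a) $\sqrt D$ is a metric, and $D$ is 1-Lipschitz in each argument.*
- *(b) $f(z')\le2f(z)+2D(z,z')$ when $f(z)$ is $\rho(z)$, $\rho(-z)$ or $\dot\rho(z)$.*
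- *(c) $f(z')\le e^{|z-z'|}f(z)$ for the same three functions.*
- *(d) $\dot\rho(z)\min\{1,(z-z')^2\}\le14D(z,z')$.*

*Proof.* Let $\varphi(z)=\arcsin\sqrt{\rho(z)}\in(0,\pi/2)$, so that $\dot\varphi=\sqrt{\dot\rho}/2\le1/4$. Put $\zeta=|\varphi(z)-\varphi(z')|$. Then $D=2-2\cos\zeta$ is the squared distance between two points of the unit circle. This gives (a).

The three square roots $\sqrt f$ are $\sin\varphi$, $\cos\varphi$ and $\frac12\sin2\varphi$. Between $z$ and $z'$, the first two change by at most $\sqrt D$. The third changes by at most $\sin\zeta\le2\sin(\zeta/2)=\sqrt D$. Squaring gives (b).

Part (c) follows from $|\dot f|\le f$.

For (d), part (c) gives $\zeta\ge\frac12\sqrt{\dot\rho(z)/e}\,\min\{1,|z-z'|\}$. Also $D\ge8\zeta^2/\pi^2$ for $\zeta\le\pi/2$. The claim follows since $e\pi^2/2<14$. $\blacksquare$

**Lemma 8 (Multiplicative Concentration).** *Let $Z_i\in[0,1]$ be a finite adapted sequence with conditional means $\mu_i$. Each of the inequalities $\sum\mu_i\le2\sum Z_i+2\iota$ and $\sum Z_i\le2\sum\mu_i+\iota$ holds with probability at least $1-e^{-\iota}$.*

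*Proof.* By convexity, the conditional mean of $e^{\pm Z_i}$ is at most $\exp((e^{\pm1}-1)\mu_i)$. Apply Markov's inequality to the two resulting supermartingales, and use $1-e^{-1}\ge1/2$ and $e-1\le2$. $\blacksquare$

For sums over trials, we apply this lemma after padding the unreached steps with zeros.

**Lemma 9 (Value Difference).** *Consider two models on the same paths, with rewards $r,r'$ and sub-stochastic kernels $T,T'$, where the missing mass is the termination probability. For every policy, the values satisfy*
$$V_1-V_1'=\mathbb E'\sum_h\big[r_h-r'_h+(T_h-T'_h)V_{h+1}\big].$$
*Here $V_{H+1}=0$, the expectation is taken in the second model, and the sum runs over the steps reached.*

*Proof.* Subtracting the two Bellman equations expresses $V_h-V_h'$ as the policy's average of
$$r_h-r_h'+(T_h-T_h')V_{h+1}+T_h'(V_{h+1}-V_{h+1}').$$
Unroll this identity from $h=1$ to $H$. $\blacksquare$
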